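# Approximating Loop Formulas by Linear Programs: A Square-Root Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Level rankings give linear-size translations of answer set programs to mixed integer programs, but the relaxations of these translations do not imply the loop formulas. We ask how many inequalities a relaxation, with arbitrary auxiliary variables, needs in order to imply all loop inequalities within a factor $K$. For normal programs of size $N$ and every $1\le K\le 2^{N^{1/3}/\log N}$, we determine the worst case up to polylogarithmic factors in the exponent. The answer is $\exp(N)$ for $K=1$. It is $\exp(\sqrt{N\log(1/\varepsilon)})$ for $K=1+\varepsilon$ with $2^{-N}\le\varepsilon\le 1/2$, and $\exp(\sqrt{N/\log K})$ for larger $K$. The upper bounds come from an explicit translation. The lower bounds are unconditional and allow arbitrary real coefficients.

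## Introduction

Answer set programming (ASP) describes the solutions of a problem as the answer sets of a logic program. Liu, Janhunen, and Niemelä (2012) showed that answer sets can be computed by mixed integer programming (MIP). Their translation has a linear number of variables and constraints, because a ranking of the atoms replaces the exponentially many loop formulas of Lin and Zhao (2004).

Rankings and loop formulas accept the same integer points. A MIP solver, however, takes its bounds from the linear relaxation, and there the rankings are much weaker. The same happens for the traveling salesman problem, where the ranking constraints of Miller, Tucker, and Zemlin (1960) are weaker than the subtour constraints. For that problem, a flow formulation of polynomial size recovers the full strength (Wong 1980). Flows also suffice for programs whose rules have at most one positive body atom.

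In this paper, we study how far the translation can be strengthened for general normal programs. We say that a relaxation has factor $K$ if, in each loop, the value of every atom is at most $K$ times the total value of the external supports. For programs of size $N$, we obtain the following results.

1. Every factor $1+\varepsilon$ with $0<\varepsilon\le1/2$ is achievable with $N^{O(\sqrt{N\log(1/\varepsilon)})}$ constraints. Larger factors are achievable with correspondingly fewer.
2. For $1\le K\le 2^{N^{1/3}/\log N}$, some programs need $2^{\Omega(\sqrt{N/(\log N\log 2K)})}$ inequalities.
3. For $K=1$, some programs need $2^{\Omega(N/\log^2N)}$ inequalities.
4. The dependence on $\varepsilon$ in the first result is optimal for $\varepsilon\ge 2^{-N}$, up to polylogarithmic factors in the exponent.

Thus an error of one percent reduces the exponent from about $N$ to about $\sqrt N$, and accepting a factor of $N^{100}$ saves only further logarithmic factors.

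The closest earlier results are due to Fleming et al. (2022), who separate extension complexity from monotone circuit size, and Göös et al. (2022), who bound the coefficients of Sherali–Adams proofs. Both give lower bounds for related problems. To our knowledge, neither the subexponential translation nor the resulting exponents were known.

We begin with preliminaries and the new translation. We then reduce the lower bounds to a question about graphs, answer it in three ranges of $K$, and combine the bounds. Related work and conclusions close the paper.

## Preliminaries

Logarithms are binary.

### Programs and Loops

A normal rule $r$ has a head $H(r)$, a body $B(r)$, and a set $B^+(r)$ of positive body atoms. The *size* of a program $P$ is its number of atom occurrences. The atoms of an answer set $M$ can be listed as $a_1,a_2,\dots$ together with rules $r_1,r_2,\dots$ such that

$$H(r_i)=a_i,\qquad M\models B(r_i),\qquad B^+(r_i)\subseteq\{a_1,\dots,a_{i-1}\}.\tag{1}$$

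This is a level ranking (Niemelä 2008).

The dependency graph has an edge from $H(r)$ to each atom of $B^+(r)$. A *loop* is a nonempty set of atoms that induces a strongly connected subgraph. The *external supports* of a set $L$ of atoms are

$$\mathrm{Ext}(L)=\{r\mid H(r)\in L,\ B^+(r)\cap L=\emptyset\}.$$

### Relaxations

As in (Liu, Janhunen, and Niemelä 2012), there is a variable $a$ for each atom and a variable $bd^r$ for each rule body. An answer set $M$ gives them their truth values, and we call this valuation $\nu_M$. For $K\ge1$, consider the inequalities

$$a\le K\sum_{r\in \mathrm{Ext}(L)}bd^r\qquad(a\in L).\tag{2}$$

For $K=1$, these are the loop formulas in linear form.

**Definition 1.** *A $K$-relaxation of $P$ is a system of linear equations and inequalities over the variables $a$, $bd^r$, and any auxiliary real variables, such that*

*(i) $\nu_M$ extends to a solution for every answer set $M$, and*

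*(ii) every real solution satisfies (2) for every loop $L$.*

*Its size is its number of inequalities.*

By (i), a $K$-relaxation can be added to a MIP translation without losing answer sets.

**Example 1.** Let $P$ consist of $a\leftarrow b$ and $b\leftarrow a$. In the translation of Liu, Janhunen, and Niemelä, give every binary variable the value $1/2$ and both ranks the same value. All their constraints (8)–(14) hold. But (2) reads $a\le0$, so that translation is not a $K$-relaxation for any $K$. □

### Terms

A *term* $T$ is a conjunction of conditions "variable = value" on distinct variables with finite domains. We identify it with its indicator function and write $|T|$ for its number of conditions. For Boolean variables, the conditions are the positive literals $z_v$ and the negative literals $\bar z_v=1-z_v$. We put $\bar z_R=\prod_{v\in R}\bar z_v$.

## Translating Normal Programs

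Let $P$ have size $N$ and $n$ atoms. We describe a set of atoms by *queries*: a bit $u_b$ for each atom $b$, and a value $c_r\in B^+(r)\cup\{\bot\}$ for each rule $r$. An atom $b$ is *marked* if $u_b=1$. For an assignment $q$ to the queries, let $e_r(q)=1$ if $H(r)$ is marked and $c_r$ is either $\bot$ or unmarked. Otherwise let $e_r(q)=0$.

For a set $L$, let $q_L$ mark exactly the atoms of $L$. It chooses $c_r\in B^+(r)\cap L$ when possible and $c_r=\bot$ otherwise. Then $e_r(q_L)=1$ iff $r\in\mathrm{Ext}(L)$.

Given $K$ and an integer $D\ge3$, the translation $\tau^{K,D}(P)$ is built as follows.

1. For each atom $a$ and each term $T$ over the queries with $|T|\le D$, include a variable $y_{a,T}\ge0$.
2. For each atom $a$ and each assignment $q$, include the equation
$$K\sum_{r\in P} e_r(q)\,bd^r-u_a(q)\,a=\sum_T T(q)\,y_{a,T}.\tag{3}$$

Taking $q=q_L$ shows that every solution satisfies (2), for all sets $L$.

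There are at most $(3N+1)^D$ terms. As functions of $q$, both sides of (3) are linear combinations of terms with at most $D$ conditions. Such a function is determined by its values on the assignments that differ from a fixed assignment in at most $D$ queries. We keep only these equations, so the system has $N^{O(D)}$ variables and constraints.

It remains to choose $D$ so that no answer set is lost. Write $p\preceq p'$ if $p'-p$ is a nonnegative combination of terms with at most $D$ conditions. Suppose that a random experiment has events $A\subseteq A'$, and that for each outcome of its random choices, both are decided by reading at most $D$ queries adaptively. Then $\Pr[A]\preceq\Pr[A']$ as functions of $q$.

Fix an answer set $M$ listed as in (1). Cut the list into consecutive blocks of at most $s$ atoms. Put $V=\sum_i e_{r_i}$, and let $U_j$ be the sum of $u_b$ over the first $j$ blocks.

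**Lemma 1.** *Let $t\ge2$ be an integer, $d=\lceil\sqrt{st}\,\rceil$, and $D\ge4d+4$. Every atom $a$ of block $j$ satisfies*

$$(1-2^{1-t})\,u_a\preceq V+U_{j-1}.$$

*Proof.* Let $B$ be the block. Draw a list of $2d$ independent uniform atoms of $B$, and number its entries $p_1,\dots,p_{2d}$ in a uniformly random order.

If $a$ is marked, start a walk at the earliest marked atom among $a,p_1,\dots,p_d$. At a marked atom $a_i$, the walk reads $c=c_{r_i}$ and, if $c\neq\bot$, also $u_c$. It *succeeds* and stops if $e_{r_i}=1$ or if $c$ is a marked atom outside $B$. Otherwise it moves to $c$. It *fails* once it has made $d$ moves. Thus

$$u_a=\Pr[\text{success}]+\Pr[\text{failure}].$$

On success, the queries read force one summand of $V+U_{j-1}$ to equal 1. Every summand is a sum of terms with at most three conditions. Hence $\Pr[\text{success}]\preceq V+U_{j-1}$.

A failing walk visits $d$ distinct marked atoms of $B$ that precede its start. The number of $p_{d+1},\dots,p_{2d}$ that lie among these atoms is binomial with mean $d^2/|B|\ge t$. It is therefore at least $t$ with a probability $\eta\ge1/2$ that does not depend on $q$. Here we use that the median of a binomial variable is at least the floor of its mean (Kaas and Buhrman 1980).

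Failure together with $t$ such hits implies the following event $A$: the atom $a$ is marked, the list has at least $t$ marked entries, and the $t$ earliest marked entries all received numbers above $d$. Ties are broken by place in the list.

For a fixed list and fixed marks, the random numbering gives $t$ specified entries numbers above $d$ with a constant probability of at most $2^{-t}$. Consequently

$$\eta\Pr[\text{failure}]\preceq\Pr[A]\preceq2^{-t}u_a,$$

and $\Pr[\text{failure}]\preceq 2^{1-t}u_a$. The claim follows. □

**Theorem 1.** *Let $P$ be a normal program of size $N$ with $n$ atoms, and let $K>1$. Then $\tau^{K,D}(P)$ is a $K$-relaxation with $N^{O(D)}$ variables and constraints, for some*

$$D=\begin{cases}O\big(\sqrt{n\log(K/(K-1))}\big)&\text{if }K\le2,\\[2pt] O\big(1+\sqrt{n\log(2n)/\log K}\big)&\text{if }K>2.\end{cases}$$

*Proof.* Use at most $h$ blocks of size at most $s=\lceil n/h\rceil$, and put $C=1/(1-2^{1-t})$. Lemma 1 gives $V+U_j\preceq(1+Cs)(V+U_{j-1})$. Hence $u_a\preceq C(1+Cs)^{h-1}V$ for all $a\in M$.

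If $K\ge C(1+Cs)^{h-1}$, the left side of (3) under $\nu_M$ is thus a nonnegative combination of terms, for $a\in M$ and trivially for $a\notin M$. Its coefficients give the values of $y_{a,T}$.

For $K\le2$, take $h=1$ and $t=1+\lceil\log(K/(K-1))\rceil$. For $K>2$, take $t=2$ and $h=1+\lfloor\log(K/2)/\log(2n+1)\rfloor$. □

## Encoding Graphs as Programs

From now on, a *graph* $G$ is a directed acyclic graph with at most three children per vertex and a distinguished vertex $\rho$, the root. Other vertices need not be reachable from $\rho$. We write $|G|$ for the number of vertices. For a marking $z\in\{0,1\}^G$, define

$$\mathrm{viol}_G(z)=\bar z_\rho+\sum_{v\in G}z_v\,\bar z_{\mathrm{ch}(v)},$$

where $\mathrm{ch}(v)$ is the set of children of $v$. Clearly $1\le\mathrm{viol}_G\le|G|+1$.

For a nonnegative function $p$ on markings, let $\mathrm{cost}_\lambda(p)$ be the minimum of $\sum_T\omega_T\lambda^{|T|}$ over all *representations* $p=\sum_T\omega_TT$ with $\omega_T\ge0$. We abbreviate

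$$W_\lambda(G,K)=\mathrm{cost}_\lambda(K\,\mathrm{viol}_G-1).$$

### The Program

Let $m=2^{12}$, $X=\{1,\dots,m\}\times\{\pm1\}$, and $Y=\{\pm1\}^m$. The program $P_G$ has an atom $goal$ and atoms $p_{v,x}$ for $v\in G$ and $x\in X$. Its rules are the following.

1. For each vertex $v$ with children $v_1,\dots,v_k$, and all $x,x_1,\dots,x_k\in X$, include
$$p_{v,x}\leftarrow p_{v_1,x_1},\dots,p_{v_k,x_k}.$$
2. For all $v$ and $x$, include $goal\leftarrow p_{v,x}$.
3. Make each rule $r$ above optional: add $\mathrm{not}\ \mathit{off}_r$ to its body, and include $on_r\leftarrow\mathrm{not}\ \mathit{off}_r$ and $\mathit{off}_r\leftarrow\mathrm{not}\ on_r$.
4. For all $v$ and $x$, include $p_{v,x}\leftarrow goal$.

The size of $P_G$ is $O(|G|)$.

For $x\in X^G$, switch on the rule $goal\leftarrow p_{\rho,x_\rho}$ and, at each vertex $v$, the rule that uses $x_v$ and the values of $x$ at the children of $v$. Switch off all other optional rules. This gives an answer set $M_x$ containing $goal$ and all atoms $p_{v,\cdot}$.

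For $y\in Y^G$, the set

$$L_y=\{goal\}\cup\{p_{v,(j,\sigma)}\mid \sigma y_v(j)=1\}$$

is a loop, by items 2 and 4. Define $z(x,y)$ by $z_v=1$ iff $p_{v,x_v}\in L_y$. Exactly $\mathrm{viol}_G(z(x,y))$ external supports of $L_y$ have a true body in $M_x$.

### From Inequalities to Terms

For real functions $f$ on $X^G$ and $g$ on $Y^G$, let

$$[f,g](z)=\mathbb E\,[\,f(x)g(y)\mid z(x,y)=z\,],$$

where $x$ and $y$ are uniform. Let $\|\cdot\|$ be the $L_2$ norm under the uniform distribution.

Göös et al. (2016) and Kothari, Meka, and Raghavendra (2017) decomposed such functions into terms when the analogue of $X$ has polynomial size. We need $X$ to have constant size, and we give a direct proof for the encoding above, which is that of pattern matrices (Sherstov 2011).

**Lemma 2.** *If $f,g\ge0$, then $\mathrm{cost}_8([f,g])\le\|f\|\,\|g\|$.*

*Proof.* We use induction on the number of coordinates. With no coordinates, the claim is trivial. Fix a coordinate $v$ and define functions of the other coordinates by

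$$f_j=\tfrac12\big(f|_{x_v=(j,1)}+f|_{x_v=(j,-1)}\big),\qquad a_j=\tfrac12\big(f|_{x_v=(j,1)}-f|_{x_v=(j,-1)}\big),$$

$$g_0=\mathbb E_{y_v}\,g,\qquad b_j=\mathbb E_{y_v}\,[y_v(j)\,g].$$

Then $|a_j|\le f_j$ and $|b_j|\le g_0$. Moreover,

$$\mathbb E_j(\|f_j\|^2+\|a_j\|^2)=\|f\|^2,\qquad \|g_0\|^2+m\,\mathbb E_j\|b_j\|^2\le\|g\|^2,\tag{4}$$

where the second statement is Bessel's inequality.

Put $\epsilon=2z_v-1$. Given $z_v$, the pair $((j,\sigma),y_v)$ has density $1+\epsilon\sigma y_v(j)$ with respect to the uniform distribution. Therefore

$$[f,g]=\mathbb E_j\big([f_j,g_0]+\epsilon[a_j,b_j]\big).$$

Let $(\xi,\xi')$ equal $(-1,2)$ with probability $1/3$ and $(1/2,-1)$ otherwise. Both components have mean zero, and $\mathbb E\xi\xi'=-1$, $\mathbb E\xi^2=1/2$, $\mathbb E\xi'^2=2$. Writing $a_j^\pm$ and $b_j^\pm$ for positive and negative parts, bilinearity gives

$$\begin{aligned}[f_j,g_0]+\epsilon[a_j,b_j]={}&\mathbb E_{\xi,\xi'}\big[\,f_j+\xi|a_j|,\ g_0+\xi'|b_j|\,\big]\\&+2z_v\big([a_j^+,b_j^+]+[a_j^-,b_j^-]\big)+2\bar z_v\big([a_j^+,b_j^-]+[a_j^-,b_j^+]\big).\end{aligned}$$

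All functions inside the brackets on the right are nonnegative. By induction and Cauchy–Schwarz, the right side has cost at most

$$\sqrt{\|f_j\|^2+\tfrac12\|a_j\|^2}\,\sqrt{\|g_0\|^2+2\|b_j\|^2}+32\,\|a_j\|\,\|b_j\|.$$

Average over $j$ and apply Cauchy–Schwarz again. The result is at most

$$\sqrt{\mathbb E_j(\|f_j\|^2+\|a_j\|^2)}\,\sqrt{\|g_0\|^2+2050\,\mathbb E_j\|b_j\|^2}.$$

Since $m\ge2050$, (4) completes the proof. □

**Lemma 3.** *If $P_G$ has a $K$-relaxation of size $S$, then*

$$W_4(G,K)\le W_8(G,K)\le(S+1)K(|G|+1).$$

*Proof.* We use the factorization argument of Yannakakis (1991). Consider (2) for $L_y$ and the atom $goal$. By Farkas' lemma, on the solution set its slack equals a nonnegative constant plus a nonnegative combination of the slacks of the $S$ inequalities. Evaluating at a fixed extension of each $\nu_{M_x}$ gives

$$K\,\mathrm{viol}_G(z(x,y))-1=\sum_{i=0}^Sf_i(x)g_i(y),\qquad f_i,g_i\ge0.$$

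Each summand is at most $K(|G|+1)$ everywhere, so $\|f_i\|\,\|g_i\|\le K(|G|+1)$. Condition on $z(x,y)=z$ and apply Lemma 2. □

We bound $W_4$ from below using linear functionals. Such a functional is specified by its values on the basis functions $\bar z_R$.

**Lemma 4.** *Let $\Lambda$ be a linear functional with $|\Lambda(\bar z_R)|\le\kappa$ for all $R$. Suppose that every representation of $K\,\mathrm{viol}_G-1$ satisfies $\sum_{|T|>d}\omega_T\Lambda(T)\le-1/2$, where $d$ is an integer. Then $W_4(G,K)\ge2^d/\kappa$.*

*Proof.* Expanding the positive literals gives $|\Lambda(T)|\le\kappa2^{|T|}$. For $|T|>d$, this is at most $\kappa2^{-d-1}4^{|T|}$. □

### Butterflies

A *butterfly* of width $w=2^\ell$ has layers $0,\dots,\ell$, each a copy of $\{0,1\}^\ell$. The children of $\alpha$ in layer $i<\ell$ are the two strings in layer $i+1$ that agree with $\alpha$ outside position $i+1$. There is a unique path from each first-layer vertex to each last-layer vertex. Every vertex lies on $w$ of these $w^2$ paths.

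A *chain* is a sequence of butterflies in which the last layer of each is the first layer of the next. A *random walk* in a chain moves to a uniformly random child at each step. It leaves each butterfly at a uniform position, independently of where it entered.

A butterfly is *untouched* by a term if it contains none of the term's variables. In a chain of $2d+1$ butterflies, a term with at most $d$ variables in the chain leaves some butterfly untouched.

## Constant and Large Factors

Let $d\ge4$ be a power of two, $w=128d$, and $h=\lceil\log2K\rceil$. The graph $G$ is a chain of width $w$ with $h$ *levels*. Level $i$ consists of a chain $G_i$ of $2d+1$ butterflies, followed by one *linking* butterfly. Let $G_{h+1}$ be the last layer of $G$. The root is a first-layer vertex, and $|G|=O(hd^2\log d)$.

Put $\gamma=1/64$, and choose the following walks.

1. The *main walk* is a random walk from the root to the last layer. Let $t_i$ be its first vertex in $G_i$.
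2. For each level $i$, choose $k_i\geq 0$ independently, with $\Pr[k_i=k]=\gamma(1-\gamma)^k$.
3. Run $k_i$ independent *extra walks* through $G_i$ from uniform first-layer vertices. Continue each through the linking butterfly along the unique path to $t_{i+1}$.

Let $Z_i$ mark the extra walks of the levels before $i$, and the main walk up to the end of $G_i$. Write $E_i(p)=\mathbb E\,p(Z_i)$. Note that $E_{h+1}(\mathrm{viol}_G)=1$.

Let $p_i(R)\le|R|/w$ be the probability that an extra walk of level $i$ meets $R\cap G_i$. For $i\le h$, define

$$\Lambda_i(\bar z_R)=\frac{E_i(\bar z_R)}{1-p_i(R)}\quad\text{if }|R|\le d,\qquad\Lambda_i(\bar z_R)=0\quad\text{otherwise.}$$

Adding $k$ extra walks inside $G_i$ to $Z_i$ multiplies $E_i(\bar z_R)$ by $(1-p_i(R))^k$. Thus $\Lambda_i$ formally adds $-1$ walks, which will cancel the end of the main walk.

Let $T$ be a term with $|T|\le d$, positive variables $A$, and negative variables $R$. Put $\beta=1-p_i(A\cup R)\ge1-\gamma$. Let $F(k)$ be the probability that $T$ holds after $k$ extra walks inside $G_i$ are added to $Z_i$. Let $c_j\beta^j$ be the probability that $T$ holds after $j$ such walks are added and that each of them meets $A\cup R$. Then $c_j\ge0$, $c_0=E_i(T)$, and

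$$F(k)=\beta^k\sum_{j}\binom kjc_j,\qquad \Lambda_i(T)=\beta^{-1}\sum_{j\ge0}(-1)^jc_j.\tag{5}$$

The first identity conditions on which walks meet $A\cup R$. For the second, inclusion–exclusion gives

$$c_j\beta^j=\sum_{A'\subseteq A}(-1)^{|A'|}E_i(\bar z_{R\cup A'})\,x_{A'}^j,\qquad x_{A'}=1-p_i(R\cup A')-\beta.$$

Since $0\le x_{A'}<\beta$, summing the geometric series for $1/(\beta+x_{A'})$ yields (5).

For each level $i$, fix a butterfly of $G_i$ untouched by $T$. Call $T$ *early for $i$* if all its positive variables precede that butterfly. A term that is early for $i$ is early for all later levels.

**Lemma 5.** *Let $|T|\le d$ and $i\le h$. If $T$ is not early for $i$, then $\Lambda_i(T)=0$. If it is early for $i$, then*

$$\Lambda_i(T)\ge E_i(T)-\tfrac12E_{i+1}(T).$$

*Proof.* Split any set $R$ of variables of $T$ into the part $R'$ before the untouched butterfly and the part $R''$ after it. Every walk leaves that butterfly at a fresh uniform position. Hence

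$$E_i(\bar z_R)=E_i(\bar z_{R'})(1-p_i(R'')),\qquad 1-p_i(R)=(1-p_i(R'))(1-p_i(R'')).$$

So $\Lambda_i(\bar z_R)=\Lambda_i(\bar z_{R'})$. A positive literal after the butterfly therefore makes $\Lambda_i(T)$ vanish.

Now let $T$ be early, and let $T'$ be its part before the butterfly. Then $\Lambda_i(T)=\Lambda_i(T')$. Take $F$, $\beta$, and $c_j$ for the term $T'$. Since $c_0=E_i(T')\ge E_i(T)$, (5) gives

$$\Lambda_i(T)\ge E_i(T)-\tfrac32\sum_{j\ge1}c_j.\tag{6}$$

Condition on $t_{i+1}=t$ and $k_i=k$. From the untouched butterfly to $t$, the main walk and the $k$ extra walks are independent and identically distributed. They are also independent of everything before the butterfly.

Let $\sigma_t$ be the probability that one such portion, excluding $t$, avoids the variables of $T$. Let $\sigma'_t$ be the probability that the main walk avoids them in $G_{i+1}$. For uniform $t$,

$$\mathbb E_t\big[(1-\sigma_t)+(1-\sigma'_t)\big]\le d/w=\gamma/2.$$

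So $\sigma_t^{k+1}\sigma'_t\ge(1-\gamma)^{k+1}$ for at least half of all $t$. With $x=(1-\gamma)^3$, we obtain

$$E_{i+1}(T)\ge\frac12\sum_k\gamma(1-\gamma)^{2k+1}F(k)\ge\frac{\gamma(1-\gamma)}2\sum_jc_j\frac{x^j}{(1-x)^{j+1}}\ge3\sum_{j\ge1}c_j.$$

The last step uses $1-x\le3\gamma$ and $x/(3\gamma)\ge20$. Together with (6), this proves the lemma. □

**Theorem 2.** *For all sufficiently large $N$ and all $1\le K\le2^{N^{1/3}/\log N}$, there is a normal program of size at most $N$ whose $K$-relaxations all have size*

$$2^{\Omega(\sqrt{N/(\log N\,\log2K)})}.$$

*Proof.* Let

$$\Lambda=\sum_{i=1}^h2^{1-i}\Lambda_i+2^{-h}E_{h+1}.$$

Then $|\Lambda(\bar z_R)|\le5$ for all $R$, and $\Lambda(1)\ge1$.

Let $|T|\le d$. Let $i_0$ be the first level for which $T$ is early, or $h+1$ if there is none. The bounds of Lemma 5 telescope to

$$\Lambda(T)\ge2^{1-i_0}E_{i_0}(T)\ge0.$$

Next, $\Lambda_i$ vanishes on each summand of $\mathrm{viol}_G$. If $v$ lies in the last layer of $G_i$ or beyond, the summand of $v$ is not early for $i$. The other summands never hold on $Z_i$ with extra walks added, so all their $c_j$ are zero. Thus $\Lambda(\mathrm{viol}_G)=2^{-h}$ and $\Lambda(K\,\mathrm{viol}_G-1)\le-1/2$.

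Lemmas 3 and 4 now give

$$S+1\ge \frac{2^d}{5K(|G|+1)}$$

for the size $S$ of any $K$-relaxation of $P_G$. Choose $d$ as large as the size bound $N$ allows. Then $d=\Omega(\sqrt{N/(\log N\log2K)})=\Omega(N^{1/3})$, while the logarithm of the denominator is $o(N^{1/3})$. □

## Exact Loop Inequalities

In the pebble game on a graph, a pebble may be placed on a vertex whose children all carry pebbles, and may be removed at any time. Paul, Tarjan, and Celoni (1977) constructed graphs with at most $t$ vertices and at most two children per vertex in which some vertex needs $\Omega(t/\log t)$ pebbles.

We may assume that every vertex also has at most two parents. To arrange this, give each vertex a path of copies leading to it, one copy for each parent. The size at most triples. Treating a pebble on a copy as a pebble on the original shows that the number of pebbles needed does not decrease.

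For a large power of two $t$, let $J$ be such a graph, padded to $t$ vertices. Its root $\rho$ cannot be pebbled with $p$ pebbles, for some $p=\Omega(t/\log t)$. Obtain $J_t$ by adding a butterfly of width $t$ and giving each $v\in J$ its own first-layer vertex $v^*$ as a further child. Then $|J_t|=O(t\log t)$.

**Lemma 6.** *If $1\le K\le1+2^{-t}$, then $W_4(J_t,K)\ge2^{\Omega(t/\log t)}$.*

*Proof.* A *reversible move* adds or removes a pebble on a vertex of $J$ whose children in $J$ are all pebbled. Let $\mathcal R$ consist of the sets reachable from $\emptyset$ by such moves, using at most $p$ pebbles throughout. No set in $\mathcal R$ contains $\rho$.

Put $\Lambda(\bar z_R)=1$ if $R\cap J\in\mathcal R$, and $\Lambda(\bar z_R)=0$ otherwise. This is the standard Nullstellensatz design for pebbling (Buresh-Oppenheim et al. 2002; de Rezende et al. 2021). It vanishes on a term with at most $p$ literals in each of these cases:

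- The term has a positive literal in the butterfly, since $\Lambda$ ignores those variables.
- The term contains $\bar z_\rho$.
- For some $v\in J$, the term contains $z_v$ and the negative literals of all children of $v$ in $J$. After the other literals are expanded, the basis functions cancel in pairs that differ by a reversible move.

In particular, $\Lambda(K\,\mathrm{viol}_{J_t}-1)=-1$.

Let $d=\lfloor ct/\log t\rfloor$, with $c>0$ so small that $5d\le p$ and $(4|J_t|+2)^d\le2^{t-1}$. We claim that every term $T$ with $|T|\le d$ and $\Lambda(T)\ne0$ holds on a marking with exactly one violation.

Such a term has only negative literals in the butterfly. Its variables meet at most $dt$ of the $t^2$ paths. So there is a last-layer vertex $o$ for which the set

$$B=\{v\in J\mid\text{the path from $v^*$ to $o$ meets a variable of }T\}$$

has at most $d$ elements.

Split $T$ into a sum of terms by fixing the values of $\rho$, the vertices of $B$, and their children in $J$. These terms have at most $5d$ literals, and one of them, $T'$, has $\Lambda(T')\ne0$. Hence $T'$ marks the root, and each vertex of $B$ that it marks has a marked child in $J$.

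Extend $T'$ arbitrarily on $J$. In the butterfly, mark exactly the paths from $v^*$ to $o$ for $v\notin B$. The resulting marking satisfies $T$, and its only violation is at $o$. This proves the claim.

In any representation of $K\,\mathrm{viol}_{J_t}-1$, these terms therefore have $\omega_T\le K-1$. There are at most $(2|J_t|+1)^d$ of them, and $|\Lambda(T)|\le2^d$ for each. So $\sum_{|T|\le d}\omega_T|\Lambda(T)|\le1/2$, and Lemma 4 applies with $\kappa=1$. □

Taking $t=\Theta(N/\log N)$ and applying Lemma 3 gives the following.

**Theorem 3.** *For all sufficiently large $N$, there is a normal program of size at most $N$ whose $1$-relaxations all have size $2^{\Omega(N/\log^2N)}$.*

## Factors Close to One

We now enlarge a graph so that its size grows by about $b^2$ and the logarithm of its cost grows by about $b$.

Let $G$ have at most three parents per vertex. Let $b$ be a power of two and $w=16b$. The graph $G^b$ consists of the following *pieces*, each with an *owner* in $G$.

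1. For each vertex $v$, include a layer of $w$ vertices $(v,\alpha)$. Its owner is $v$.
2. For each edge from $v$ to a child $u$, include a chain of $2b+1$ butterflies of width $w$, with owner $u$. Its first-layer vertex $\alpha$ is a child of $(v,\alpha)$. Its last-layer vertex $\alpha$ has the single child $(u,\alpha)$.
3. Include one more such chain leading to the layer of $\rho$, with owner $\rho$. One of its first-layer vertices is the root of $G^b$.

Then $|G^b|=O(|G|\,b^2\log2b)$.

A *sheet* $\pi$ chooses independent uniform positions: one position $\alpha_v$ for every $v\in G$, and one in every layer shared by two butterflies. It consists of the vertices $(v,\alpha_v)$ and, in each chain, the path through the chosen positions from $\alpha_v$ (or the root) to $\alpha_u$.

For $\zeta\in\{0,1\}^G$, let $z(\pi,\zeta)$ mark the vertices of $\pi$ in the pieces whose owners are marked by $\zeta$. By construction,

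$$\mathrm{viol}_{G^b}(z(\pi,\zeta))=\mathrm{viol}_G(\zeta).\tag{7}$$

**Lemma 7.** *There is an absolute constant $C$ such that*

$$W_4(G,K)\le1+K(|G^b|+1)\,2^{C(1+(\log W_8(G^b,K))/b)}.$$

*Proof.* Take a representation $K\,\mathrm{viol}_{G^b}-1=\sum_T\omega_TT$ attaining $W_8(G^b,K)$, and put $d=\lceil\log W_8(G^b,K)\rceil$.

For fixed $\pi$, the function $T^\pi(\zeta)=T(z(\pi,\zeta))$ is either zero or a term. In the latter case, its variables are the owners of the pieces in which $\pi$ meets a variable of $T$. By (7),

$$W_4(G,K)\le\sum_T\omega_T\,c(T),\qquad c(T)=\mathbb E_\pi\big[4^{|T^\pi|}\,\mathbf 1(T^\pi\ne0)\big].$$

As $|T^\pi|\le|T|$, the terms with $|T|>d$ contribute at most 1.

We will give one distribution $\mu$ on markings such that

$$c(T)\le2^{O(1+d/b)}\Pr\nolimits_\mu[T]\qquad\text{whenever }|T|\le d.\tag{8}$$

This suffices, because $\sum_T\omega_T\Pr_\mu[T]\le K(|G^b|+1)$.

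*Grouping the variables.* Fix $T$ with $|T|\le d$. Call a piece *heavy* if it contains more than $b$ variables of $T$ or is the root chain, and *light* otherwise. The number $\eta$ of heavy pieces is at most $1+d/b$.

Cut each light chain at an untouched butterfly. The *star* $C_v$ consists of the variables of $T$ in the layer of $v$, if it is light, and on the side of $v$ in the incident light chains. Thus $|C_v|\le7b\le w/2$. A sheet meets $C_v$ with probability at most $|C_v|/w$. Its intersections with different stars are independent.

Call $v$ *tied* if its layer or an incident chain is heavy. There are at most $2\eta$ tied vertices. An untied vertex is *positive* if its star contains a positive literal, and *plain* otherwise. The intersection of a sheet with an untied star is independent of its intersection with all the other variables of $T$.

Let $a$ be the number of positive vertices. Let $T_0$ be $T$ without the plain stars, and put $q=\Pr_\pi[T_0^\pi\ne0]$. Each star or piece involves at most four owners, so $|T_0^\pi|\le r$ for $r=4(3\eta+a)$. Hence

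$$c(T)\le4^rq\prod_{v\text{ plain}}\big(1+4^4|C_v|/w\big)\le4^rq\,e^{256d/w}.\tag{9}$$

*The distribution.* Put $k=2^{19}$. Choose independently a uniform $\zeta$, sheets $\pi_1,\dots,\pi_k$, and a uniformly random set $Q$ of pieces. Mark the vertices marked by $z(\pi_1,\zeta)$. Within the pieces of $Q$, also mark those marked by any other $z(\pi_j,\zeta)$. This defines $\mu$, which does not depend on $T$.

With probability at least $2^{-7a-\eta}$, the set $Q$ contains no heavy piece and contains the layers and incident chains of all positive vertices. Fix such a $Q$, and fix $\zeta$. Then $T$ holds whenever all of the following occur:

- The first sheet satisfies the literals in the heavy pieces and tied stars.
- For each positive $v$, some one sheet satisfies the literals of $C_v$.
- Apart from these roles, every sheet avoids every star.

The $k^a$ choices of sheets in the second condition give disjoint events, because a sheet that satisfies a positive star must meet it. By independence, their total probability is at least

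$$k^a\Pr\nolimits_\pi[T_0^\pi(\zeta)=1]\prod_v(1-|C_v|/w)^k\ \ge\ k^a\Pr\nolimits_\pi[T_0^\pi(\zeta)=1]\,4^{-kd/w}.$$

The average of $\Pr_\pi[T_0^\pi(\zeta)=1]$ over $\zeta$ is at least $2^{-r}q$. Therefore

$$\Pr\nolimits_\mu[T]\ge2^{-7a-\eta-r}\,k^a\,4^{-kd/w}\,q.$$

Since $3r+7a+\eta=19a+37\eta$, comparison with (9) proves (8). □

## The Trade-off

Let $s(N,K)$ be the least number such that every normal program of size at most $N$ has a $K$-relaxation of at most that size. Define

$$\varphi(N,K)=\begin{cases}N&\text{if }1\le K\le1+2^{-N},\\ \sqrt{N\log\frac1{K-1}}&\text{if }1+2^{-N}<K\le3/2,\\ \sqrt{N/\log K}&\text{if }K>3/2.\end{cases}$$

**Theorem 4.** *For all sufficiently large $N$ and all $1\le K\le2^{N^{1/3}/\log N}$,*

$$\frac{\varphi(N,K)}{\log^3N}\ \le\ \log s(N,K)\ \le\ \varphi(N,K)\log^2N.$$

*Proof.* For the upper bound in the first range, list all inequalities (2). There are at most $N2^N$ of them. In the other two ranges, Theorem 1 gives $\log s(N,K)=O(\varphi\log^{3/2}N)$.

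For $K>3/2$, the lower bound follows from Theorem 2. For $K\le3/2$, put $\theta=\min\{N,\log(1/(K-1))\}$, so that $\varphi=\sqrt{N\theta}$. If $\theta\le\log^2N$, Theorem 2 again suffices.

Otherwise, choose a power of two $t\le\theta$ with $t=\Theta(\min\{\theta,N/\log N\})$, small enough that the program of $(J_t)^1$ has size at most $N$. Let $b$ be the largest power of two for which the program of $(J_t)^b$ has size at most $N$. Then $b=\Omega(\sqrt{N/t}/\log N)$.

We have $K\le1+2^{-t}$, and $t/\log t$ grows faster than $\log N$. Lemmas 6 and 7 therefore give

$$\log W_8((J_t)^b,K)=\Omega(bt/\log t).$$

By Lemma 3,

$$\log s(N,K)=\Omega\big(\sqrt{Nt}/\log^2N\big)=\Omega\big(\varphi/\log^{5/2}N\big).\qquad\square$$

The lower bounds also limit what branching can achieve. Suppose that $k$ auxiliary variables remain binary, and that condition (ii) of Definition 1 is required only of solutions respecting this. In Lemma 3, group the answer sets by the values of these variables. This gives $2^k(S+1)$ summands, so each lower bound above on $\log S$ holds for $k+\log(S+1)$.

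## Related Work

Lifschitz and Razborov (2006) showed, under a complexity assumption, that equivalent propositional formulas for logic programs cannot have polynomial size when new atoms are forbidden. Our setting allows auxiliary variables and needs no assumption. It instead asks for strength at fractional points.

The slack of (2) is a shifted count of violated rules. Hrubeš (2020) and Oliveira and Pudlák (2019) studied such matrices, and the corresponding linear programs, as a model of monotone computation. Fleming et al. (2022) proved that the number of violated clauses minus 1 can require terms of high degree even for formulas with short, narrow resolution proofs. They lifted this to a separation of extension complexity from monotone circuit size. That is the closest predecessor of Theorem 3. The lifting theorems available for that step (Göös et al. 2016; Kothari, Meka, and Raghavendra 2017) lose a polynomial in the exponent, whereas Theorem 3 is optimal up to logarithms.

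Göös et al. (2022) showed that Sherali–Adams refutations of Sink-of-DAG formulas in degree $n^{o(1)}$ need coefficients of magnitude $\exp(n^{\Omega(1)})$. Theorem 2 adopts their plan of adding spurious paths, merging them, and gaining a constant factor per level. Their gain comes from the approximate degree of OR. Ours comes from the expansion (5), which tolerates degree proportional to the width, as a matching bound requires.

Sampling followed by descent is Aldous's (1983) algorithm for local search. A small failure probability does not by itself give a relaxation, since (3) must hold exactly. Lemma 1 supplies the missing certificate for the failure probability, using the symmetry between two samples.

Recent work gives exponential lower bounds for approximate formulations of constraint satisfaction, stable set, and other problems (Pelleriti and Pokutta 2026), and for shifted tautology encodings in a monotone proof calculus (Part 2026). These results concern other constraint systems.

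## Conclusion

The linear-size translation of normal programs to MIP cannot be given the strength of the loop formulas while remaining polynomial, even if a polynomial factor is tolerated. For $1\le K\le2^{N^{1/3}/\log N}$, Theorem 4 gives the worst-case price up to polylogarithmic factors in the exponent. In particular, the exponent is about $N$ for exact loop inequalities and about $\sqrt N$ for every fixed factor above one.

Theorem 1 also applies to larger $K$, but we have not proved a matching lower bound there. We also leave open the logarithmic gaps and the extension of the translation to weight constraint programs.
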